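# On the regret of two-layer linear networks with random or unit-wise step sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a two-layer linear network with several outputs is in general not a mirror flow, because successive gradients do not commute. This paper shows that the guarantees of mirror descent can be recovered by spreading the step size over many scales. For any prescribed path of gradients, the mirror identity for the hyperbolic entropy holds as an inequality, on average over one real random step size.

We draw two consequences for $N$ rounds of online learning with bounded gradients. For linear losses fixed in advance, a normalized network of width one (Oja's algorithm) with a random constant step has expected regret $O(\sqrt{N\log n\log N})$ in dimension $n$. Every deterministic constant step can incur linear regret. For convex losses chosen adaptively, a wide network with unit-wise steps and a second-order weight decay has regret $1+\tilde O(\|\bar\beta\|_*\sqrt N)$ against every matrix $\bar\beta$.

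A variant with a complex step matches the regret of matrix multiplicative weights, in expectation for losses fixed in advance, with two matrix-vector products per round. In this model it answers a question of Hazan, Kale and Warmuth.

## 1 Introduction

Much of the theory of implicit bias rests on one device: rewriting gradient descent on the weights as mirror descent on the predictor. Once a mirror map is known, the cumulated gradient can be read from the current weights. Convergence rates, regret bounds and generalization then follow, with no structural assumption on the data.

For fully connected networks this device is only partly available. Varre, Vladarean, Pillaud-Vivien and Flammarion [2023] study two-layer linear networks with an orthogonal initialization of scale $\gamma$. They find a time-rescaled mirror flow for one output. For several outputs they show that the singular values follow a mirror flow for the hyperbolic entropy, a smoothed nuclear norm. The singular vectors, however, rotate in a way that this equation does not describe. They leave open a description for non-whitened data, preferably without restricted isometry.

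An exact equivalence cannot be expected for non-commuting parametrizations [Li et al., 2022]. We therefore ask for its main consequence. *Can gradient steps on the factors compete with mirror descent on the product, however the gradients rotate?* The answer depends on the step sizes.

(i) In Theorem 3.1, we fix an arbitrary gradient path and run the flow at speed $c=r/\cos\varphi$, with $\varphi$ uniform. On average, the mirror map of the final singular values dominates the cumulated gradient. This is a many-matrix Golden–Thompson inequality with real exponents.

(ii) In Theorem 3.2, we treat bounded linear losses fixed in advance. A normalized network of width $m$ with one random step size competes, in expectation, with the best rank-$m$ projector. Its regret is optimal up to $\sqrt{\log N}$. For $m=1$, logarithmically many units give a high-probability bound.

(iii) In Theorem 3.3, we treat convex losses with bounded gradients, chosen adaptively. A network of width $5N(d+k)$, with unit-wise steps and weight decay, competes with every matrix at the rate of nuclear-norm mirror descent, up to logarithms.

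(iv) In Proposition 4.1, we show that steps confined to a range of bounded ratio give linear regret in the setting of (ii). In Theorem 4.2, a complex step removes the factor $\sqrt{\log N}$ for $m=1$.

Section 1.1 reviews earlier work and Section 2 fixes the setting. Sections 3 and 4 state and discuss the results. Complete proofs are in the appendix.

### 1.1 Related Work

The first relevant line of work concerns reparametrized gradient methods. Commuting parametrizations yield mirror flows [Gunasekar et al., 2017, Woodworth et al., 2020, Amid and Warmuth, 2020, Li et al., 2022]. Ghai et al. [2022] turn such an equivalence into an $O(N^{2/3})$ regret bound. Without commutation, recovery guarantees typically use restricted isometry [Li et al., 2018, Soltanolkotabi et al., 2023], and exact solutions use whitened data [Martin et al., 2026]. Zhang and Peyré [2026] prove convergence for a fixed smooth Polyak–Łojasiewicz loss, at a rate proportional to the initialization variance. We use the same pseudo-orthogonality of the flow as they do. Our benchmark is mirror descent with the spectral hyperbolic entropy [Ghai et al., 2020], which computes a singular value decomposition at each round.

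The second concerns online principal component analysis (PCA). Matrix multiplicative weights attains the optimal regret $O(\sqrt{N\log n})$ at cubic cost per round [Warmuth and Kuzmin, 2006, Arora and Kale, 2007]. Hazan et al. [2010] asked whether quadratic cost suffices. The best earlier answers we know are those of Allen-Zhu and Li [2017] and Carmon et al. [2019]. The latter attain the optimal regret with $\tilde O(N^{1/4})$ products per round by the *cumulated* matrix. Both allow adaptive adversaries, which our narrow networks do not. For the algorithm of Oja [1982], regret bounds were known for stochastic or semi-adversarial data [Allen-Zhu and Li, 2017, Garber, 2019].

Our method comes from Sutter et al. [2017], who extend the Golden–Thompson inequality to many matrices by averaging over *complex* exponents. Hiai et al. [2017] give majorization versions. The half-disc argument of Lemma 3.1(i) is essentially that of Garg et al. [2018]. The new step is to move the average onto the real axis, where exponents are step sizes.

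Several other ingredients have precedents. Mixing over learning rates is central to Squint [Koolen and van Erven, 2015], and our wealth argument follows McMahan and Orabona [2014]. Blier et al. [2019] proposed log-uniform unit-wise rates for neural networks. Altschuler and Parrilo [2024] use arcsine-distributed inverse steps, redrawn at each iteration, for acceleration.

## 2 Preliminaries and problem setup

**Notation.** The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order. We write
$$\lambda_{1:m}(A)=\sum_{i\le m}\lambda_i(A),\qquad \Phi_m(M)=\sum_{i\le m}\log\sigma_i(M)=\log\|\wedge^mM\|.$$

**The network.** The predictor is $\beta=W_1W_2$, with $W_1\in\mathbb R^{d\times l}$ and $W_2\in\mathbb R^{l\times k}$. For a loss $\mathcal L$, put $n=d+k$, $R=-\nabla\mathcal L(\beta)$ and
$$\Theta=\begin{pmatrix}W_1\\W_2^\top\end{pmatrix},\qquad A=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I_d&0\\0&-I_k\end{pmatrix}.\tag{2.1}$$
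Then $JAJ=-A$, and $\lambda_i(A)=\sigma_i(R)$ for $i\le\min(d,k)$.

Each column of $\Theta$ is a hidden unit, and a gradient step of size $c$ multiplies it by $I+cA$. After $N$ steps it has been multiplied by
$$M_c=(I+cA_N)\cdots(I+cA_1).\tag{2.2}$$
The initialization $I_\gamma$ of Varre et al. [2023] is $W_1W_1^\top=2\gamma I_d$, $W_2=0$.

**Linear losses and normalized networks.** Let $A_1,\dots,A_N$ be real symmetric $n\times n$ matrices. They are fixed in advance and revealed one at a time. The *normalized network* of width $m$ and step $c$ starts from a standard Gaussian $\Theta_0\in\mathbb R^{n\times m}$, independent of $c$. At round $t$ it predicts the orthogonal projector $P_t$ onto the range of $\Theta_{t-1}$, and then sets $\Theta_t=(I+cA_t)\Theta_{t-1}$. Its regret against the best rank-$m$ projector is
$$\mathrm{Reg}_m=\lambda_{1:m}\Big(\sum_tA_t\Big)-\sum_t\langle A_t,P_t\rangle .$$

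This is Oja's algorithm. When $A_t=x_tx_t^\top$, the regret is the excess reconstruction error of a tied linear autoencoder. When $A_t$ has the form (2.1), the gain is $\langle R_t,\beta\rangle$ with $\beta=2W_1(\Theta^\top\Theta)^{-1}W_2$. For $m=1$ the benchmark is then the whole unit ball of the nuclear norm.

**The secant law.** For $r>0$, let $\mathbb E_r$ be the expectation over
$$c=r/\cos\varphi,\qquad \varphi\ \text{uniform on }(-\pi/2,\pi/2).$$
The density of $c$ is $2r/(\pi c\sqrt{c^2-r^2})$ on $(r,\infty)$. Since $\cos\varphi\ge1-2|\varphi|/\pi$, and the right side is uniform on $(0,1)$,
$$\mathbb E_r[1/c]=\frac2{\pi r},\qquad \mathbb E_r[\min(c,1)]\le r\log(e/r)\quad\text{for }r\le1.\tag{2.3}$$

## 3 Main result: an averaged mirror inequality and regret bounds

### 3.1 The mirror identity on average

**Theorem 3.1.** *Let $r>0$.*

*(a) Let $A(t)$, $t\in[0,T]$, be a bounded measurable path of symmetric $n\times n$ matrices. Let $\mathcal M_c$ be the value at time $T$ of the solution of $\dot M=cA(t)M$, $M(0)=I$. For every $m\le n$,*
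$$\lambda_{1:m}\Big(\int_0^TA\,dt\Big)\le\mathbb E_r\Big[\frac{\Phi_m(\mathcal M_c)}c\Big].$$

*(b) Let $R(t)$ be a bounded measurable path in $\mathbb R^{d\times k}$, the same for all $c$. Let $\beta^c$ be the predictor at time $T$ of the flow $\dot W_1=cRW_2^\top$, $\dot W_2=cW_1^\top R$, started from $I_\gamma$. For every $m\le\min(d,k)$,*
$$\sum_{i\le m}\sigma_i\Big(\int_0^TR\,dt\Big)\le\mathbb E_r\Big[\frac1{2c}\sum_{i\le m}\sinh^{-1}\frac{\sigma_i(\beta^c)}\gamma\Big].\tag{3.1}$$

**Interpretation.** The function $\frac12\sinh^{-1}(\cdot/\gamma)$ is the mirror map of the hyperbolic entropy. If the matrices $R(t)$ share their singular vectors, the bracket in (3.1) equals the left side for every $c$. This is the usual mirror identity.

In general, a network running at one speed can remain small while the cumulated gradient grows (Proposition 4.1). Inequality (3.1) says that this cannot happen at all speeds. The same path $R$ does drive all speeds in two situations: when the losses are linear, and when units of different speeds belong to one network. We treat them in turn.

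### 3.2 Regret of gradient descent on the factors

**Theorem 3.2** (Narrow networks, linear losses). *Let $N\ge2$ and $m\le n$. Let $A_1,\dots,A_N$ be symmetric, fixed in advance, with $\sum_{i\le m}\sigma_i(A_t)^2\le m$. Put*
$$\Lambda=\log\frac{10n}m,\qquad r=\sqrt{\frac\Lambda{N\log(eN)}},\qquad \Delta=\sqrt{N\Lambda\log(eN)}.$$

*(a) Draw $c$ once from the secant law with parameter $r$. The normalized network of width $m$ satisfies*
$$\mathbb E[\mathrm{Reg}_m]\le4m\Delta .$$

*(b) Let $m=1$, $\delta\in(0,1)$ and $q=\lceil40\log N\log(1/\delta)\rceil$. Run $q$ independent normalized units, each with a step drawn log-uniformly from $[1/N,1]$. Predict the average of their projectors under exponential weights. With probability at least $1-\delta$, the regret is at most $6\Delta+\sqrt{2N\log q}$.*

**Discussion.** The hypothesis holds whenever $\|A_t\|\le1$. For that class the minimax regret has order $m\sqrt{N\log(n/m)}$ when $m\le n/2$ and $N$ is large [Nie et al., 2016]. Part (a) is thus optimal up to $\sqrt{\log N}$. For data $x_tx_t^\top$ with $\|x_t\|\le1$, rescaling by $\sqrt m$ gives the bound $4\sqrt m\,\Delta$.

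No eigengap, warm start or random ordering is needed. The algorithm stores $m$ vectors and multiplies each of them once per round by the *current* matrix. Its only departure from Oja's rule is the way the constant step is chosen.

With nonlinear losses the gradients depend on the network's own randomness. We then replace the random step by a grid of steps inside one network.

**Theorem 3.3** (Wide networks, convex losses). *Let $0<\gamma\le1/(50N^2n)$. Split the hidden layer into $5N$ blocks $\Theta^j$ of $n$ units, each initialized at $\sqrt\gamma\,I_n$. Let $\beta_t=W_1W_2$ be the predictor of the whole network before round $t$. Train by*
$$\Theta^j\leftarrow\Big(1-\frac{c_j^2}2\Big)\Big(\Theta^j-c_j\nabla_{\Theta^j}\mathcal L_t(W_1W_2)\Big),\qquad c_j=\cos\frac{(2j-1)\pi}{20N}.$$
*The losses $\mathcal L_t$ are convex, have subgradients of operator norm at most one, and may be chosen adaptively. Then, simultaneously for all $\bar\beta\in\mathbb R^{d\times k}$,*
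$$\sum_{t\le N}\big(\mathcal L_t(\beta_t)-\mathcal L_t(\bar\beta)\big)\le1+3\|\bar\beta\|_*\sqrt{N\log(eN)\log\frac{2+\|\bar\beta\|_*}\gamma}.$$

**Comparison with mirror descent.** Up to logarithms, this is the regret of mirror descent with the spectral hyperbolic entropy [Ghai et al., 2020]. The order $\|\bar\beta\|_*\sqrt N$ is optimal already for scalars. The network uses no normalization, projection or spectral decomposition, and it does not know $\|\bar\beta\|_*$. Its weight decay is quadratic in the step. It serves to cancel the second-order growth of the weights caused by discretization.

For losses $\ell(\langle X_t,\beta\rangle,y_t)$ with $\ell$ convex and 1-Lipschitz, the only condition on the data is $\|X_t\|\le1$. Suppose the samples are i.i.d. and take the largest allowed $\gamma$. By Jensen's inequality, the averaged predictor has expected excess risk $1/N+\tilde O(\|\bar\beta\|_*/\sqrt N)$ over any $\bar\beta$. The dimensions enter only through a logarithm.

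### 3.3 Sketch of the proofs

We regard the step size as a complex variable. The function $c\mapsto\log\|\mathcal M_c\|$ is subharmonic. It vanishes on the imaginary axis, where the flow is unitary. Its slope at the origin is the top eigenvalue of the cumulated gradient. The first lemma bounds this slope by values at real steps.

**Lemma 3.1.** *Let $u$ be subharmonic on an open set containing the closed right half-plane. Assume that $u(c)\le S\,\mathrm{Re}\,c$ on that half-plane for some $S\ge0$, and that $u(c)=\lambda c+o(c)$ as $c\downarrow0$ along the reals. For every $r>0$,*

*(i) $\displaystyle\lambda\le\frac2{\pi r}\int_{-\pi/2}^{\pi/2}u(re^{i\varphi})\cos\varphi\,d\varphi$;*

*(ii) $\lambda\le\mathbb E_r[u(c)/c]$;*

*(iii) $u(4r/5)\le\frac{4r}3\,\mathbb E_r[u^+(c)/c]$, where $u^+=\max(u,0)$.*

The secant law comes from harmonic measure on the half-plane slit along $[r,\infty)$. Its tail decays like $r/c$, which is just fast enough for discretization to cost only a logarithm.

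**Lemma 3.2.** *Let the $A_t$ be symmetric with $\sum_{i\le m}\sigma_i(A_t)^2\le m$. For $0<r\le1$, the product (2.2) satisfies*
$$\lambda_{1:m}\Big(\sum_tA_t\Big)\le\mathbb E_r\Big[\frac{\Phi_m(M_c)}c\Big]+mNr\log(e/r).$$

A random initialization captures almost all of this growth. Write $\mathrm{vol}(\Theta)=\det(\Theta^\top\Theta)^{1/2}$.

**Lemma 3.3.** *For a real $n\times n$ matrix $M$ and a standard Gaussian $\Theta_0\in\mathbb R^{n\times m}$,*
$$\mathbb E\log\frac{\mathrm{vol}(M\Theta_0)}{\mathrm{vol}(\Theta_0)}\ge\Phi_m(M)-\frac m2\log\frac{10n}m.$$

**Outline of the proofs of Theorems 3.2 and 3.3.** Up to second-order terms, the weights grow only when the network collects gain. Lemmas 3.2 and 3.3 turn a large gain of the comparator into growth of the weights, hence into a comparable gain of the network. For Theorem 3.3, Bernstein's inequality shows that the grid of steps detects growth at any step in $[0,1]$.

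## 4 Further thoughts and perspectives

### 4.1 The role of the spread

A better tuning of a single step cannot replace the spread.

**Proposition 4.1.** *For each integer $K\ge1$ there is $\kappa>0$ such that the following holds for all $N\ge2$ and $b>0$.*

*(a) There are symmetric $2\times2$ matrices with $\|A_t\|\le1$ for which $\mathbb E[\mathrm{Reg}_1]\ge\kappa N$ at every step $c\in[b/K,b]$.*

*(b) If $b\le\kappa$, there are linear losses on $\mathbb R^{2\times2}$, with gradients of norm at most one, with the following property. Every unnormalized two-layer network with unit-wise constant steps in $[b/K,b]$, decay factors in $[0,1]$ and $\|\Theta_0\|_F^2\le\kappa$ has regret at least $\kappa N$ against the unit nuclear ball, whatever its width.*

### 4.2 Complex steps

The factor $\sqrt{\log N}$ comes from the tail of the secant law. It disappears if the step may be complex. We use the formulation of Hazan et al. [2010]: the learner plays a real unit vector $x_t$ and pays $x_t^\top L_tx_t$, where $0\preceq L_t\preceq I$.

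Fix $r\in(0,1]$ and draw $\varphi\in(-\pi/2,\pi/2)$ with density $\frac2\pi\cos^2\varphi$. Set
$$w=re^{i\varphi},\qquad c=\frac{2w}{1+w},\qquad z_t=(I-cL_t)z_{t-1},$$
with $z_0$ a real standard Gaussian vector. At round $t$, play the direction of $\mathrm{Re}\,z_{t-1}$ or of $\mathrm{Im}\,z_{t-1}$, with probabilities proportional to their squared norms.

**Theorem 4.2.** *Let $L_1,\dots,L_N$ be fixed in advance, and let $L_*=\lambda_{\min}(\sum_tL_t)$. Then*
$$\mathbb E\sum_tx_t^\top L_tx_t\le(1+r)^2\Big(L_*+\frac{\log(20n)}{\pi r}\Big).$$
*In particular, given a positive bound $\bar L\ge L_*$, such as $\bar L=N$, the choice $r=\min\big(1,\sqrt{\log(20n)/\bar L}\big)$ gives expected regret at most $5\sqrt{\bar L\log(20n)}+2\log(20n)$.*

Up to constants, this is the bound of matrix multiplicative weights, including its small-loss form. A round takes two products of $L_t$ with a real vector and $O(n)$ further arithmetic operations. The state consists of $O(n)$ numbers. Quadratic cost per round therefore suffices for optimal expected regret against an oblivious adversary.

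**Limitations and future work.** Theorems 3.2 and 4.2 need linear losses that do not depend on the learner's randomness. Theorem 3.3 removes both restrictions, but it needs a large width and a small decay. All three choose their steps using the horizon or a bound on the loss.

Our results bound the regret. They do not identify the interpolator reached at convergence, nor do they describe the single-speed trajectory for non-whitened data. We do not know whether the factor $\sqrt{\log N}$ is necessary for real steps, or how many distinct steps an adaptive adversary forces.

## Organization

Appendix A proves the theorems of Section 3, Appendix B the lemmas, and Appendix C the results of Section 4. We use the following standard facts.

- The logarithm of the norm of a holomorphic matrix function is subharmonic. A function subharmonic near a closed half-disc is at most the Poisson integral of its boundary values [Ransford, 1995].
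- A trigonometric polynomial $f$ of degree $D$ satisfies $\|f'\|_\infty\le D\|f\|_\infty$ (Bernstein's inequality).
- Exponential weights over $q$ experts with gains in $[-1,1]$, tuned to $N$ rounds, has regret at most $\sqrt{2N\log q}$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2].

## A Main Proofs

### Proof of Theorem 3.1

(a) The matrix $\mathcal M_c$ is entire in $c$, so $u(c)=\Phi_m(\mathcal M_c)$ is subharmonic. A solution of $\dot x=cAx$ satisfies $\frac d{dt}\|x\|^2=2\,\mathrm{Re}(c)\,x^*Ax$. Hence $u(c)\le m\,\mathrm{Re}(c)\int\|A\|$ when $\mathrm{Re}\,c\ge0$.

As $c\downarrow0$ we have $\mathcal M_c=I+c\int A+O(c^2)$, so $u(c)=c\,\lambda_{1:m}(\int A)+O(c^2)$. Lemma 3.1(ii) concludes.

(b) Take $A$ as in (2.1), fix a real $c>0$, and write $M=\mathcal M_c$. From $JA=-AJ$ we get $M^\top JM=J$. Therefore $MJM^\top=J$ and $J(MM^\top)J=(MM^\top)^{-1}$.

The symmetric matrix $H=\frac12\log(MM^\top)$ thus satisfies $JHJ=-H$. It has zero diagonal blocks and an upper right block $Y$. In particular $\log\sigma_i(M)=\sigma_i(Y)$ for $i\le\min(d,k)$.

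Under $I_\gamma$ we have $\Theta_0\Theta_0^\top=\gamma(I+J)$, so
$$\Theta_T\Theta_T^\top=\gamma(e^{2H}+J).$$
The upper right block gives $\sigma_i(\beta^c)=\gamma\sinh(2\sigma_i(Y))$. Substituting into (a) yields (3.1). ∎

### Proof of Theorem 3.2

Both step laws have densities, so almost surely every $I+cA_t$ is invertible. The hypothesis gives $\sum_{i\le m}\sigma_i(A_t)\le m$. Hence each gain has absolute value at most $m$, and the regret is at most $2mN$.

If $r\ge1$, then $\Delta\ge N$ and there is nothing to prove. Assume $r<1$. Since $r\ge1/N$,
$$\Lambda/r=\Delta,\qquad Nr\log(e/r)\le\Delta.\tag{A.1}$$

Let $g_t=\langle A_t,P_t\rangle$ and $D_t=\log\big(\mathrm{vol}\,\Theta_t/\mathrm{vol}\,\Theta_{t-1}\big)$. Let $U$ be an orthonormal basis of the range of $\Theta_{t-1}$. The inequality $\log\det(I+Z)\le\operatorname{tr}Z$ gives
$$D_t=\tfrac12\log\det\big(I+2cU^\top A_tU+c^2U^\top A_t^2U\big)\le cg_t+\tfrac12c^2m.\tag{A.2}$$

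**Part (a).** We also have $D_t\le\Phi_m(I+cA_t)\le cm$. Combining the two bounds,
$$D_t/c\le g_t+2m\min(c,1).$$
Sum over $t$ and apply Lemma 3.3 at fixed $c$. This is allowed because $M_c$ does not depend on $\Theta_0$. We obtain
$$\frac{\Phi_m(M_c)}c\le\mathbb E\Big[\sum_tg_t\,\Big|\,c\Big]+\frac{m\Lambda}{2c}+2mN\min(c,1).$$
Now average over $c$ and use Lemma 3.2, (2.3) and (A.1):
$$\mathbb E[\mathrm{Reg}_m]\le\frac{m\Lambda}{\pi r}+3mNr\log(e/r)\le4m\Delta .$$

**Part (b).** Let $\mu=\lambda_1(\sum_tA_t)-6\Delta$. We show that a single unit has total gain at least $\mu$ with probability at least $1/(40\log N)$. Then one of the $q$ units does so with probability at least $1-\delta$, and the bound for exponential weights concludes.

We may assume $\mu>-N$. Define
$$u(c)=\log\|M_c\|-N\log|1+c|+(N-\mu)\,\mathrm{Re}\,c .$$
When $\mathrm{Re}\,c\ge0$ we have $\|I+cA_t\|\le|1+c|$. So Lemma 3.1 applies with $S=2N$ and slope $\lambda=6\Delta$. Let
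$$E=\{c\in[r,1]:\ u(c)>\Lambda/2+Nc^2\}.$$

*Step 1: $\int_Edc/c>1/20$.* Suppose not. For $c>0$ put $f(c)=u^+(c)/c\le2N$, and let
$$\Gamma=\sup_{\rho\ge r}\frac{\mathbb E_\rho[f]}\rho<\infty .$$
Lemma 3.1(iii), with parameter $5c/4$, gives $f(c)\le\frac{25}{12}\Gamma c$ for $c\ge r$. The function $c/\sqrt{c^2-\rho^2}$ is decreasing on $(\rho,\infty)$. Hence, for $\rho\ge r$,
$$\mathbb E_\rho[f\,\mathbf 1_E]\le\frac{25\Gamma}{12}\cdot\frac{2\rho}\pi\int_\rho^{\rho e^{1/20}}\frac{dc}{\sqrt{c^2-\rho^2}}\le\frac{\Gamma\rho}2,$$
because the integral equals $\cosh^{-1}(e^{1/20})<0.32$.

On $[r,\infty)\setminus E$ we have $f(c)\le\Lambda/(2c)+2N\min(c,1)$. Use (2.3) for $\rho\le1$ and $f\le2N$ for $\rho>1$. This gives
$$\Gamma\le\frac\Lambda{2r^2}+2N\log(e/r)+\frac\Gamma2 .$$
By (A.1), $\Gamma r\le5\Delta$. But Lemma 3.1(ii) gives $6\Delta\le\mathbb E_r[f]\le\Gamma r$, a contradiction.

*Step 2: steps in $E$ succeed.* By Step 1, a unit has its step in $E$ with probability at least $1/(20\log N)$. For $c\in E$, the inequality $\log(1+c)\ge c-c^2/2$ gives
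$$\log\|M_c\|>\Lambda/2+\mu c+Nc^2/2 .$$
The initial direction is uniform on the sphere. With probability at least $1/2$, its inner product with a top right singular vector of $M_c$ has absolute value at least $(10n)^{-1/2}=e^{-\Lambda/2}$. In that case $\sum_tD_t\ge\mu c+Nc^2/2$, and (A.2) gives $\sum_tg_t\ge\mu$. ∎

### Proof of Theorem 3.3

Fix the realized negative subgradients $R_t$ and the corresponding matrices $A_t$. The argument is deterministic, so it does not matter how they were chosen. Put $B=\|\bar\beta\|_*$ and $\delta_j=1-c_j^2/2\in[\frac12,1]$.

**Wealth.** Let $\Theta^j_t$ be block $j$ after round $t$, and define
$$V_t=\sum_j\frac{\|\Theta^j_t\|_F^2}{4c_j\delta_j^2}.$$
Since $c_j\ge\sin(\pi/(20N))\ge1/(10N)$, we have $V_0\le50N^2n\gamma\le1$.

Let $\beta^j_t$ be the contribution of block $j$ to $\beta_t$. Then $\langle\Theta^j_{t-1},A_t\Theta^j_{t-1}\rangle=2\langle R_t,\beta^j_t\rangle$. Using $\|A_t\|\le1$ and $\delta_j^2(1+c_j^2)\le1$,
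$$\|\Theta^j_t\|_F^2\le\|\Theta^j_{t-1}\|_F^2+4c_j\delta_j^2\langle R_t,\beta^j_t\rangle .$$
Thus $V_t\le V_{t-1}+\langle R_t,\beta_t\rangle$. By convexity, the regret is at most
$$\sum_t\langle R_t,\bar\beta-\beta_t\rangle\le1+B\Big\|\sum_tR_t\Big\|-V_N.\tag{A.3}$$

**From the grid to all steps.** The matrix polynomial $F(c)=(1-c^2/2)^NM_c$ has degree at most $3N$. Since $\Theta^j_N=\sqrt\gamma\,F(c_j)$, we have $\|F(c_j)\|^2\le4V_N/\gamma$.

Because $F(-c)=JF(c)J$, the maximum $F_*$ of $\|F\|$ on $[-1,1]$ is attained at some $\cos\vartheta$ with $\vartheta\in[0,\pi/2]$. A grid angle lies within $\pi/(20N)$ of $\vartheta$. Apply Bernstein's inequality to $y^\top F(\cos\,\cdot)x$, where $x,y$ are top singular vectors of $F(\cos\vartheta)$. It gives
$$\max_j\|F(c_j)\|\ge(1-3\pi/20)F_*\ge F_*/2 .$$

Put $\Omega=\frac12\log(1+16V_N/\gamma)$. Since $-\log(1-c^2/2)\le c^2$ on $[0,1]$, we get $\log\|M_c\|\le\Omega+Nc^2$ there. For $c>1$ we use $\log\|M_c\|\le Nc$. Lemma 3.2 with $m=1$ and (2.3) then give, for every $r\in(0,1]$,
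$$\Big\|\sum_tR_t\Big\|\le\frac\Omega r+2Nr\log(e/r).\tag{A.4}$$

**Choice of $r$.** Let $\Lambda_B=\log((2+B)/\gamma)$ and $r=\sqrt{\Lambda_B/(N\log(eN))}$, so that $r\ge1/N$. If $B=0$ or $r>1$, the theorem follows from (A.3) and $\|\sum_tR_t\|\le N$.

Otherwise put $s=B/r\le BN$. We have $1+16V_N/\gamma\le(1+16s/\gamma)(1+V_N/s)$ and $16N\le1/\gamma$. Hence
$$s\Omega-V_N\le\frac s2\log\Big(1+\frac{16BN}\gamma\Big)\le s\Lambda_B .$$
By (A.3) and (A.4), the regret is at most
$$1+\frac{B\Lambda_B}r+2BNr\log(eN)=1+3B\sqrt{N\Lambda_B\log(eN)}.\qquad∎$$

## B Supporting Lemmas

### Proof of Lemma 3.1

Let $v$ be subharmonic near the half-disc $\{|z|\le\rho,\ \mathrm{Re}\,z\ge0\}$ and nonpositive on its vertical diameter. Odd reflection of the Poisson kernel of the disc gives, for $0<x<\rho$,
$$v(x)\le\frac2\pi\int_{-\pi/2}^{\pi/2}v(\rho e^{i\varphi})\,\frac{x\rho(\rho^2-x^2)\cos\varphi}{|\rho^2e^{2i\varphi}-x^2|^2}\,d\varphi .\tag{B.1}$$
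The fraction equals $(x/\rho)\cos\varphi\,(1+O(x^2))$, uniformly in $\varphi$. Hence, if $v(x)/x\to\lambda'$ as $x\downarrow0$,
$$\lambda'\le\frac2{\pi\rho}\int_{-\pi/2}^{\pi/2}v(\rho e^{i\varphi})\cos\varphi\,d\varphi .\tag{B.2}$$
Taking $v=u$ and $\rho=r$ proves (i).

For (ii), let
$$\psi(z)=\frac{2rz}{1+z^2},\qquad v=u\circ\psi .$$
For $z=\rho e^{i\varphi}$ with $\rho<1$ and $|\varphi|\le\pi/2$,
$$\mathrm{Re}\,\psi(z)=\frac{2r\rho(1+\rho^2)\cos\varphi}{(1-\rho^2)^2+4\rho^2\cos^2\varphi}\ge0 .$$
This vanishes on the vertical diameter. So (B.2) applies to $v$ for every $\rho<1$, with $\lambda'=2r\lambda$.

The same formula shows that $v(z)\cos\varphi\le Sr(1+\rho^2)/(2\rho)$. We may therefore let $\rho\uparrow1$, by Fatou's lemma and upper semicontinuity. On the unit circle, $\psi(e^{i\varphi})=r/\cos\varphi$. We obtain
$$2r\lambda\le\frac2\pi\int_{-\pi/2}^{\pi/2}u\Big(\frac r{\cos\varphi}\Big)\cos\varphi\,d\varphi=2r\,\mathbb E_r\Big[\frac{u(c)}c\Big].$$

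For (iii), apply (B.1) to the same $v$ at $x=1/2$, and let $\rho\uparrow1$ in the same way. We have $\psi(1/2)=4r/5$. The limiting kernel, including the factor $2/\pi$, is at most $\frac4{3\pi}\cos\varphi$. Bounding $u$ by $u^+$ gives the claim. ∎

### Proof of Lemma 3.2

Write $s_{ti}=\sigma_i(A_t)$ and
$$u(c)=\Phi_m(M_c)-\sum_t\sum_{i\le m}\log|1+cs_{ti}| .$$
This function is subharmonic near the closed right half-plane.

The matrix $I+cA_t$ is normal, with singular values $|1+c\lambda_i(A_t)|$. If $\mathrm{Re}\,c\ge0$ and $-s\le\lambda\le s$, then $|1+c\lambda|\le|1+cs|$. Hence $\Phi_m(I+cA_t)\le\sum_{i\le m}\log|1+cs_{ti}|$. Since $\Phi_m$ is subadditive over products, $u\le0$ on the half-plane.

The slope of $u$ at the origin is $\lambda_{1:m}(\sum_tA_t)-\sum_t\sum_{i\le m}s_{ti}$. Lemma 3.1(ii) gives
$$\lambda_{1:m}\Big(\sum_tA_t\Big)\le\mathbb E_r\Big[\frac{\Phi_m(M_c)}c\Big]+\sum_t\mathbb E_r\sum_{i\le m}\Big(s_{ti}-\frac{\log(1+cs_{ti})}c\Big).$$
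Each summand is at most $\min(cs_{ti}^2/2,\,s_{ti})$, so the inner sum is at most $m\min(c,1)$. Conclude with (2.3). ∎

### Proof of Lemma 3.3

Let the columns of $V$ be $m$ top right singular vectors of $M$. Projecting onto the corresponding left singular vectors gives
$$\mathrm{vol}(M\Theta_0)\ge e^{\Phi_m(M)}\,|\det(V^\top\Theta_0)| .$$
The squared determinant has the law of $\prod_{j\le m}\chi_j^2$. By concavity of the logarithm,
$$\mathbb E\log\chi_j^2\ge\log j+\mathbb E\log\chi_1^2\ge\log j-1.28 .$$
Hadamard's and Jensen's inequalities give $\mathbb E\log\mathrm{vol}(\Theta_0)\le\frac m2\log n$. The claim follows from $m!\ge(m/e)^m$ and $e^{2.28}<10$. ∎

## C Proofs for Section 4

### Proof of Proposition 4.1

Put $a=1/(8K)$ and $D=25K\log(14/a^2)/a$. Let $\tau$ be the squared first coordinate of the initial direction. Unused rounds are filled with $A_t=0$. For part (a) we distinguish three cases.

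**Large steps: $b>a/100$.** Alternate $e_1e_1^\top$ and $e_2e_2^\top$. Each pair multiplies the unit by $(1+c)I$, so its direction is restored. The regret per pair is
$$(1-\tau)\Big(1-\frac1{1+\tau(2c+c^2)}\Big).$$
Its expectation is positive and increasing in $c$. Since $c\ge a/(100K)$, it is bounded below in terms of $K$.

**Small steps: $b\le a/100$ and $bN\le D$.** Take $A_t=e_1e_1^\top$. All partial products have norm at most $e^D$. The regret in each round is therefore at least $(1-\tau)e^{-2D}$.

**Intermediate steps: $b\le a/100$ and $bN>D$.** Choose a multiple $p$ of $8K$ with $1/8\le pb\le1/4$. Let
$$Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
One period consists of $(1+a)p$ copies of $Z$, followed by $p$ copies each of $X$, $-Z$ and $-X$. Its length is at most $5p\le N/2$, and its sum is $apZ$. Repeating it as often as possible gives $\lambda_1(\sum_tA_t)\ge aN/10$.

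Put $x=p\tanh^{-1}c$, which lies in $[a,1/2]$. We have $I+cZ=\sqrt{1-c^2}\,e^{xZ/p}$, and likewise for the other three matrices. The product over one period is thus a scalar in $(0,1]$ times
$$Q=e^{-xX}e^{-xZ}e^{xX}e^{(1+a)xZ}.$$
Here $\det Q=1$ and $\|Q\|\le e^{5/2}<13$. Since $XZ=-ZX$,
$$\operatorname{tr}Q=2\cosh(ax)-4\sinh((1+a)x)\sinh^3x\ \in\ (0,\,2-2x^4].$$

Write $\operatorname{tr}Q=2\cos\omega$, so that $\sin\omega\ge x^2\ge a^2$. By the Cayley–Hamilton theorem,
$$Q^j=\frac{\sin(j\omega)\,Q-\sin((j-1)\omega)\,I}{\sin\omega},\qquad\text{hence}\qquad\|Q^j\|\le\frac{14}{a^2}.$$
In round $t$, the logarithm of the unit's norm increases by at least $\log(1+cg_t)\ge cg_t-c^2$. The total gain is therefore at most
$$\frac{\log(14/a^2)}c+cN\le\frac{aN}{25}+\frac{aN}{100}=\frac{aN}{20}.$$
This proves (a).

For (b), require $\kappa\le a/100$, so that one of the last two cases applies. Use its sequence as the negative gradients $R_t$. The comparator $e_1e_1^\top$ gains at least $aN/10$.

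Since $R_t$ is symmetric, the matrix in (2.1) equals $R_t\oplus(-R_t)$ in a fixed orthonormal basis. The trace formula above is even in $x$, so the partial products for both signs are bounded by a constant $C_K$. Decay factors can only reduce the norm of a unit. Hence
$$\|\beta_t\|_*\le\tfrac12\|\Theta_{t-1}\|_F^2\le\tfrac12C_K^2\kappa .$$
The regret is at least $(a/10-C_K^2\kappa/2)N$, which exceeds $\kappa N$ for small $\kappa$. ∎

### Proof of Theorem 4.2

For $\mathrm{Re}\,w\ge0$, the number $c(w)=2w/(1+w)$ satisfies
$$1-|1-c|^2=2\,\mathrm{Re}\,c-|c|^2=\frac{4\,\mathrm{Re}\,w}{|1+w|^2}\ge0.\tag{C.1}$$
The eigenvalues of the normal matrix $I-cL_t$ lie on the segment from $1$ to $1-c$, so this matrix is a contraction. Therefore
$$u(w)=\log\big\|(I-c(w)L_N)\cdots(I-c(w)L_1)\big\|$$
satisfies the hypotheses of Lemma 3.1, with $S=0$ and slope $-2L_*$.

Now take $w=re^{i\varphi}$ with $\varphi\ne0$. Then $c$ is not real, so no $z_t$ vanishes. Given $z_{t-1}$, the expected loss in round $t$ is $\ell_t=z_{t-1}^*L_tz_{t-1}/\|z_{t-1}\|^2$. By (C.1) and $L_t^2\preceq L_t$,
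$$\log\frac{\|z_t\|}{\|z_{t-1}\|}\le-\frac{2r\cos\varphi}{(1+r)^2}\,\ell_t .$$

A top right singular vector of the product has a real or an imaginary part of norm at least $2^{-1/2}$. Apply Lemma 3.3, with $m=1$, to the projector onto that part. Since $z_0$ is real, this gives
$$\mathbb E\Big[\log\frac{\|z_N\|}{\|z_0\|}\,\Big|\,\varphi\Big]\ge u(w)-\frac12\log(20n).$$
Combining the last two displays,
$$u(re^{i\varphi})\le\frac12\log(20n)-\frac{2r\cos\varphi}{(1+r)^2}\,\mathbb E\Big[\sum_t\ell_t\,\Big|\,\varphi\Big].$$

Insert this into Lemma 3.1(i). The weight $\frac2\pi\cos^2\varphi$ that appears is the density of $\varphi$, so
$$-2L_*\le\frac{2\log(20n)}{\pi r}-\frac2{(1+r)^2}\,\mathbb E\sum_t\ell_t .$$
This is the first claim. For $r\le1$ it bounds the expected regret by $3r\bar L+4\log(20n)/(\pi r)$, and the stated choice of $r$ gives the second. ∎
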